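# Debiased estimation of one component in sparse additive models: the minimax rate in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rates are known for the whole regression function of a sparse additive model, but not for a single component. The best existing bounds contain the squared estimation error of the whole function, a term that is unavoidable in sparse linear regression. We show that it is avoidable in additive models and identify its replacement. Let the design be unknown, let $p\ge n$ be polynomial in $n$, and let there be $s$ active nuisance components of smoothness $\beta>1/2$. Up to logarithmic factors, the minimax error for a linear coefficient is
$$n^{-1/2}+s\,n^{-1+1/(4\beta)},$$
for $s$ up to nearly $\min\{p^{1/2},n^{1-1/(2\beta)}\}$. For a nonparametric component, the univariate rate replaces $n^{-1/2}$. In particular, the sparsity threshold for root-$n$ inference is $n^{1/2-1/(4\beta)}$. When every covariate satisfies an overlap condition, a recursive estimator attains each smaller exponent in polynomial time. No smoothness or sparsity of the least favorable direction is assumed.

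## 1 Introduction

In regression with many covariates, the effect of one particular variable is often the main object of interest, and the others enter only as controls. Additive models allow these controls to act nonlinearly without incurring the curse of dimensionality. We observe $n$ independent copies of $(X,Y)$, where $X=(X_0,\dots,X_p)$ and
$$Y=\theta_*+f_0(X_0)+\sum_{j=1}^pf_j(X_j)+\epsilon. \tag{1.1}$$
At most $s$ of $f_1,\dots,f_p$ are nonzero, and each has smoothness $\beta$. The target $f_0$ has smoothness $\alpha\ge\beta$, or is a known function times an unknown coefficient. The latter case is the partially linear additive model. We ask how accurately $f_0$ can be estimated, and for which $s$ it can be estimated at the oracle rate available when the other components are known.

For fixed $p$, the theory goes back to Stone (1985). Horowitz, Klemelä and Mammen (2006) established oracle properties, and van de Geer and Muro (2015) treated components of unequal smoothness. Results of the latter kind use smoothness of the least favorable direction, that is, of the projection of functions of $X_0$ onto the nuisance space.

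For $p\ge n$, the squared error for the whole regression function is of order
$$\varepsilon_n^2=s\,n^{-2\beta/(2\beta+1)}+\frac{s\log p}{n};$$
see Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012). Lu, Kolar and Liu (2020) and Gregory, Mammen and Wahl (2021) developed debiased inference for one component under further structural conditions on the design. Their remainders are controlled through the error of a pilot estimator of all components.

More recently, Gu, Yin, Cai and Fan (2026) obtained the bound $n^{-1/2}+\varepsilon_n^2$ for a linear coefficient, for a general nuisance class with stochastic error $\varepsilon_n$ and without modeling the least favorable direction. This is optimal in the worst case over such classes; see also Gu (2026) and Hu and Simchi-Levi (2026). It is optimal for sparse linear models too, where Cai and Guo (2017) established the rate $n^{-1/2}+s\log p/n$. To our knowledge, its optimality for (1.1) has remained open.

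Our first contribution is an estimator that replaces $\varepsilon_n^2$, up to a logarithm, by
$$\Delta_n\asymp\frac{s}{\sqrt n}\Big(\frac{\log p}{n}\Big)^{\frac12-\frac1{4\beta}}. \tag{1.2}$$
For polynomial $p$, this is smaller by a power of $n$ for every $\beta>1/2$. The reason is that the remainder after debiasing is a linear functional of the nuisance, and the functional is determined by the observed covariates. It can be estimated more accurately than the nuisance itself.

The construction combines three known devices. The balancing weights follow Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Undersmoothing for partial splines goes back to Rice (1986), and Lv and Lian (2017) use a very lightly penalized kernel smoother in a debiasing step. The pairwise comparison of submodels is a version of the method of Cai and Low (2004) for linear functionals on unions of convex sets.

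Our second contribution is a lower bound that matches (1.2) up to a power of $\log n$. We construct a sparse additive function that imitates a latent confounder, and then conceal which of two confounders the covariates always record. The tools are moment matching as in Wu and Yang (2019), soft covering as in Wyner (1975), and quiet planting in the sense of Krzakala and Zdeborová (2009). Kong and Valiant (2018) also exploit an unknown covariance spectrum in regression lower bounds.

Section 2 defines the estimators and Section 3 states the main results. Section 4 treats estimators on submodels, Section 5 contains the proofs, and Section 6 concludes. Concentration arguments are in the Appendix.

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|v\|_n=\|v\|/\sqrt n$ for $v\in\mathbb R^n$, and $[p]=\{1,\dots,p\}$. Total variation distance is $\mathrm{TV}$. Constants $c,C$ do not depend on $n,p,s$ or on the law within the stated class, and $n$ is assumed sufficiently large.

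## 2 Background and the Proposed Estimator

We first specify the function classes and then construct the estimators.

### 2.1 Sobolev components

For $j\ge1$, let $X_j\in[0,1]$, let $\mu_j$ be Lebesgue measure, and let $(\phi_{jm})_{m\ge1}$ be the trigonometric basis with the constant removed. There are two cases for the target.

- If $\alpha<\infty$, the same conventions apply to $j=0$.
- If $\alpha=\infty$, then $X_0$ lies in an arbitrary probability space with measure $\mu_0$. There is a single known bounded function $\phi_{01}$, with mean zero and variance one under $\mu_0$. This covers linear terms and binary treatments. We read $n^{-\alpha/(2\alpha+1)}$ as $n^{-1/2}$.

Write $f_j=\sum_m\theta_{jm}\phi_{jm}$, and let $\|f_j\|_2$ be the $L_2(\mu_j)$ norm. Put
$$k=\Big\lceil\Big(\frac n{\log p}\Big)^{1/(2\beta)}\Big\rceil,\qquad J=\lceil n^{1/(2\alpha+1)}\rceil,\qquad \eta=\sqrt{\frac{k\log n}{n}},\qquad \Delta_n=\frac{s\sqrt{k\log p}}{n}.$$
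We estimate $\vartheta=(\theta_{01},\dots,\theta_{0J})^\top$. Note that $J=1$ when $\alpha=\infty$.

To work with finite matrices, retain $N=n^{\lceil4/(2\beta-1)\rceil}$ basis functions per component, or the single function $\phi_{01}$ in the parametric case. The retained coefficients form a vector $\theta$ with blocks $\theta_0,\dots,\theta_p$. Let $\Phi_j$ be the matrix $(\phi_{jm}(X_{ij}))_{i,m}$ with each column centered at its sample mean, and let $\Phi=(\Phi_0,\dots,\Phi_p)$. Let $D$ be diagonal with entry $(m/k)^{2\beta}$ in position $(j,m)$, and let $H=I+D$. We use the same letters for restrictions of $D$ and $H$ to blocks. Since $\beta>1/2$,
$$\sum_{m\ge1}\frac1{1+(m/k)^{2\beta}}\le Ck. \tag{2.1}$$

### 2.2 The debiased estimator

Let $d_0=J$ and $d_j=k$ for $j\ge1$. Let $\Pi_j$ extract the first $d_j$ coordinates of block $j$. For $w\in[0,\log n]^n$, let $\Gamma_j(w)$ be the matrix $(w_i\phi_{jm}(X_{ij}))_{i\le n,\,m\le d_j}$ with centered columns. Define
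$$R_{jl}(w)=\frac1n\Gamma_j(w)^\top\Phi_l-1\{j=l\}\Pi_j,$$
$$\mathcal Q_j(w)=\max\Big\{n^{-1/2}\|\Gamma_j(w)\|,\ \eta^{-1}\max_{0\le l\le p}\|R_{jl}(w)H^{-1/2}\|\Big\}.$$
The function $\mathcal Q_j$ is convex. Using only the covariates, choose $w^{(j)}$ whose value is within $1$ of the minimum, and write $\Gamma_j,R_{jl}$ for the resulting matrices. Only $j=0$ is needed in this subsection.

For $T\subset[p]$, let $\hat\theta^T$ minimize $\|\mathbf Y-\Phi v\|_n^2+v^\top Dv$ over vectors supported on the blocks $T\cup\{0\}$. This is kernel ridge regression with the small tuning parameter $k^{-2\beta}\asymp\log p/n$. Its debiased version is
$$\check\vartheta^T=\Pi_0\hat\theta_0^T+\frac1n\Gamma_0^\top(\mathbf Y-\Phi\hat\theta^T).$$
We select the submodel whose estimate changes least when more controls are added:
$$\hat S\in\arg\min_{|T|\le s}\ \max_{|T'|\le s}\|\check\vartheta^{T\cup T'}-\check\vartheta^T\|,\qquad \check\vartheta=\check\vartheta^{\hat S}. \tag{2.2}$$
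Finally, $\hat f_0$ is the projection of $\sum_{m\le J}\check\vartheta_m\phi_{0m}$ onto the unit ball of $L_2(\mu_0)$.

### 2.3 A recursive version

Rule (2.2) searches over subsets. For $\alpha=\infty$, the following recursion avoids that search by estimating each component's contribution to the bias.

Given $j$ and a unit vector $u\in\mathbb R^{d_j}$, write $\Pi_lR_{jl}^\top u=t_lu_l$, where $t_l\ge0$ and $\|u_l\|=1$. Set $\hat\Psi_0=0$ and
$$\hat\Psi_{h+1}(j,u)=\frac1nu^\top\Gamma_j^\top\mathbf Y-\sum_{l\in A}t_l\hat\Psi_h(l,u_l), \tag{2.3}$$
where $A\subset\{0,\dots,p\}$ indexes the $s+1$ largest values of $|\hat\Psi_h(l,u_l)|$. The estimator of depth $h$ is $\hat\Psi_h(0,1)$.

## 3 Theoretical Results

We list the assumptions, comment on them, and then state the results. Fix $\kappa\in(0,1/6]$ and $1/2<\beta\le\alpha\le\infty$, with $\beta$ finite.

**Assumption A** (Model). The noise is standard normal and independent of $X$. The set $S=\{j\ge1:f_j\ne0\}$ has at most $s$ elements. For $j\ge1$, $\sum_mm^{2\beta}\theta_{jm}^2\le1$. Also $\sum_mm^{2\alpha}\theta_{0m}^2\le1$, which means $|\theta_{01}|\le1$ when $\alpha=\infty$.

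**Assumption B** (Design). (i) Each $X_j$ has a $\mu_j$-density bounded by $1/\kappa$. (ii) For every $T\subset\{0,\dots,p\}$ with $|T|\le2s+1$ and all $\mu_j$-centered functions $g_j$,
$$\operatorname{Var}\Big(\sum_{j\in T}g_j(X_j)\Big)\ge\kappa\sum_{j\in T}\|g_j\|_2^2.$$

**Assumption C** (Overlap). We say that overlap holds at $j$ if $P_X\ge\kappa\,\mu_j\otimes Q$ for some probability law $Q$ of the other coordinates. Overlap holds at $j=0$.

**Assumption D** (Scaling). We have $p\ge n$, $\log p\le n^{1/(2\beta+1)}$, $s\ge1$ and $sk(\log p)^2(\log n)^3\le n$.

Assumption B(ii) is a sparse eigenvalue condition. Assumption C holds, for example, if the conditional density of $X_0$ given the other covariates is at least $\kappa$. For a binary treatment it is equivalent, up to constants, to the usual lower bound on $\mathbb E\operatorname{Var}(X_0\mid X_1,\dots,X_p)$. The dependence of $X_0$ on the controls need not be smooth, sparse or additive.

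Assumption D describes the regime where the nonparametric term dominates $\varepsilon_n^2$. It implies $k\ge\max\{J,\log p\}$. For polynomial $p$, it allows $s$ up to $n^{1-1/(2\beta)}$ divided by logarithms.

Let $\mathcal R_n=\inf_{\hat f}\sup\mathbb E\|\hat f-f_0\|_2$, with the supremum over all laws satisfying Assumptions A–C. When $\alpha=\infty$, put $\hat\sigma=\|\Gamma_0\|_n$.

**Theorem 1.** *Under Assumptions A–D,*
$$\mathbb E\|\hat f_0-f_0\|_2\le C\Big(n^{-\alpha/(2\alpha+1)}+\sqrt{\log n}\,\Delta_n\Big).$$
*If $\alpha=\infty$ and $\sqrt{n\log n}\,\Delta_n\to0$, then $c\le\hat\sigma\le C$ with probability tending to one, and $\sqrt n(\check\vartheta-\vartheta)/\hat\sigma\Rightarrow N(0,1)$ uniformly over the class.*

**Theorem 2.** *Suppose that Assumption D holds and $s\le p^\gamma$ for a fixed $\gamma<1/2$. Then*
$$\mathcal R_n\ge c\Big(n^{-\alpha/(2\alpha+1)}+\frac{\Delta_n}{(\log n)^4}\Big).$$
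*This remains true if B(ii) is required for all sets $T$ and overlap is required at every coordinate.*

The new term is a product,
$$\Delta_n=s\cdot\sqrt{k/n}\cdot\sqrt{\log p/n}.$$
The middle factor is the imbalance left in one covariate. The last is the accuracy with which one direction in each of $p$ components can be estimated.

**Corollary 1.** *Let $n\le p\le n^K$ and $s=\lfloor n^a\rfloor$, with $K$ and $0\le a<1$ fixed. Suppose that $\alpha=\infty$ or $\beta\ge1$, and put*
$$a^*=1-\frac1{4\beta}-\frac{\alpha}{2\alpha+1}.$$
*If $a<a^*$, then $\mathcal R_n$ has the oracle order $n^{-\alpha/(2\alpha+1)}$. If $a>a^*$, it exceeds that order by a power of $n$.*

The resulting sparsity exponents are as follows.

| Target | Allowed by a remainder $\varepsilon_n^2$ | Sharp exponent | Comparison at $\beta=2$ |
|---|---|---|---|
| Linear coefficient | $\frac12-\frac1{2\beta+1}$ | $\frac12-\frac1{4\beta}$ | $\frac3{10}$ versus $\frac38$ |
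| Component with $\alpha=\beta\ge1$ | $\frac12-\frac1{4\beta+2}$ | $\frac12-\frac1{4\beta(2\beta+1)}$ | $\frac25$ versus $\frac{19}{40}$ |

Every exponent below the root-$n$ threshold is also attainable in polynomial time.

**Theorem 3.** *Let $\alpha=\infty$. Suppose that Assumptions A and B(i) hold, with overlap at every coordinate. Fix $K$ and $\delta>0$, and let $n\le p\le n^K$ and $1\le s\le n^{1/2-1/(4\beta)-\delta}$. With $h_0=\lceil1/\delta\rceil+1$, the estimator $\tilde\vartheta=\hat\Psi_{h_0}(0,1)$ is computable in polynomially many arithmetic operations. It satisfies $\sqrt n(\tilde\vartheta-\vartheta)/\hat\sigma\Rightarrow N(0,1)$, and $c\le\hat\sigma\le C$ with probability tending to one.*

## 4 Estimation on Submodels

This section shows that all submodels containing $S$ give nearly the same debiased estimate. We need two properties of the design, proved in the Appendix.

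**Lemma 1.** *Suppose that Assumptions B(i) and D hold, with overlap at $j$. For every fixed $K'$, we have $\mathcal Q_j(w^{(j)})\le C$ with probability at least $1-Cn^{-K'}$.*

**Lemma 2.** *Under Assumptions B and D, with probability at least $1-1/n$, every $v$ supported on at most $2s+1$ blocks satisfies*
$$\|\Phi v\|_n^2+v^\top Dv\ge c\,v^\top Hv.$$

Write $\xi_j=\Gamma_j^\top\boldsymbol\epsilon/n$.

**Proposition 1.** *Under Assumptions A–D, with probability at least $1-C/n$,*
$$\max_{T\supset S,\ |T|\le2s}\|\check\vartheta^T-\vartheta-\xi_0\|\le\Omega_n:=C\sqrt{\log n}\,\Delta_n+C\eta\sqrt{sJ/n}.$$

The leading noise term $\xi_0$ does not depend on $T$. The search over submodels therefore affects only the remainder.

## 5 Proofs

We begin with the submodel estimators, then prove the two upper bounds, and finish with the lower bound.

By Cauchy–Schwarz, truncation at $N$ changes each active component by at most $CN^{1/2-\beta}\le Cn^{-2}$ in supremum norm. Thus, up to a constant vector,
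$$\mathbf Y=\Phi\theta+\boldsymbol\epsilon+\mathbf r,\qquad\|\mathbf r\|_n\le C/n. \tag{5.1}$$
The constant has no effect because $\Phi$ and $\Gamma_j$ have centered columns.

### 5.1 Proof for the submodel estimators

**Proof of Proposition 1.** Condition on a design satisfying Lemma 1 for $j=0$ and Lemma 2. Fix $T\supset S$ with $|T|\le2s$. Restrict $\Phi$, $\theta$ and $R=(R_{00},\dots,R_{0p})$ to the blocks $T\cup\{0\}$, and set $M=\Phi^\top\Phi/n+D$. By (5.1),
$$\check\vartheta^T-\vartheta=\xi_0+\frac1n\Gamma_0^\top\mathbf r-R(\hat\theta^T-\theta),\qquad \hat\theta^T-\theta=M^{-1}\Big(\frac1n\Phi^\top(\boldsymbol\epsilon+\mathbf r)-D\theta\Big).$$
Lemma 1 gives $\|RH^{-1/2}\|\le C\sqrt s\,\eta$, and Lemma 2 gives $M\succeq cH$. Together with the definition of $M$, these yield
$$\|RM^{-1/2}\|\le C\sqrt s\,\eta,\qquad\|M^{-1/2}D^{1/2}\|\le1,\qquad\|M^{-1/2}\Phi^\top\|\le\sqrt n.$$

Since $\sqrt s\,\eta\to0$, the two terms containing $\mathbf r$ are $O(1/n)$. Since $\|D^{1/2}\theta\|\le\sqrt{s+1}\,k^{-\beta}$, the regularization bias satisfies
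$$\|RM^{-1}D\theta\|\le Cs\eta\sqrt{\log p/n}=C\sqrt{\log n}\,\Delta_n.$$

The remaining term $RM^{-1}\Phi^\top\boldsymbol\epsilon/n$ is a centered Gaussian vector in $\mathbb R^J$ with covariance at most $(Cs\eta^2/n)I$. There are at most $(p+1)^{2s}$ sets $T$. By Gaussian concentration, with probability at least $1-1/p$ all these vectors have norm at most
$$C\sqrt s\,\eta\sqrt{(J+s\log p)/n}.$$
Adding the bounds proves the proposition. $\square$

### 5.2 Proof for the selected estimator

**Proof of Theorem 1.** On the event of Proposition 1, the criterion in (2.2) is at most $2\Omega_n$ at $S$, and hence at $\hat S$. In particular, $\|\check\vartheta^{\hat S}-\check\vartheta^{\hat S\cup S}\|\le2\Omega_n$. The proposition applies to $\hat S\cup S$, so
$$\|\check\vartheta-\vartheta-\xi_0\|\le3\Omega_n. \tag{5.2}$$

On the event of Lemma 1, the conditional mean of $\|\xi_0\|$ is at most $C\sqrt{J/n}$. The omitted part of $f_0$ has norm at most $J^{-\alpha}$. Projection onto the unit ball does not increase the error and bounds it by $2$ on the exceptional event. Since $\sqrt s\,\eta\to0$, the risk bound follows.

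Now let $\alpha=\infty$. Then $J=1$ and $\Omega_n\le C\sqrt{\log n}\,\Delta_n$. Lemma 1 gives $\hat\sigma\le C$ and $\Gamma_0^\top\Phi_0/n=1+O(\eta)$, so $\hat\sigma\ge c$ by Cauchy–Schwarz. Given the design, $\sqrt n\,\xi_0/\hat\sigma$ is standard normal. The last assertion follows from (5.2). $\square$

### 5.3 Proof for the recursive estimator

**Proof of Theorem 3.** Assumption D holds for large $n$, and $s\eta\le Cn^{-\delta}\sqrt{\log n}$. With probability tending to one, Lemma 1 holds for all $j$ simultaneously. Condition on such a design. Then $t_l\le C\eta$ in (2.3).

Put $\Psi(j,u)=u^\top\Pi_j\theta_j$. The part $\theta_l^>$ of an active block with indices $m>k$ satisfies $\|H^{1/2}\theta_l^>\|\le\sqrt2\,k^{-\beta}$. Hence (5.1) gives, uniformly in $j$ and unit $u$,
$$\frac1nu^\top\Gamma_j^\top\mathbf Y=\Psi(j,u)+\sum_{l=0}^pt_l\Psi(l,u_l)+u^\top\xi_j+O\big(s\eta\sqrt{\log n/n}\big). \tag{5.3}$$
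The recursion visits at most $(p+2)^{h_0}$ pairs $(j,u)$, and these depend only on the design. With probability tending to one, $|u^\top\xi_j|\le C\sqrt{\log n/n}$ for all of them.

Let $e_h$ be the largest error among the calls to $\hat\Psi_h$, so that $e_0\le1$. In a call to $\hat\Psi_{h+1}$, at most $s+1$ of the numbers $\Psi(l,u_l)$ are nonzero. If a nonzero one is omitted from $A$, then $A$ contains a zero one, so the omitted number has absolute value at most $2e_h$. The total error in the retained and omitted numbers is therefore at most $3(s+1)e_h$. By (5.3),
$$e_{h+1}\le Cs\eta\,e_h+C\sqrt{\log n/n}.$$

Iteration gives $e_{h_0-1}\le C\sqrt{\log n/n}$. Applying (5.3) once more at the root,
$$\tilde\vartheta-\vartheta=\xi_0+O\big(s\eta\sqrt{\log n/n}\big)=\xi_0+o(n^{-1/2}).$$
The distributional claims follow as in Section 5.2. Each $w^{(j)}$ minimizes, to additive accuracy $1$, a convex function of polynomial size and polynomial Lipschitz constant over a box. The recursion makes polynomially many calls. $\square$

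### 5.4 Proof for the lower bound

Put $L=\lceil\log n\rceil$. The next lemma shows that a small Gram matrix can conceal whether a feature is always present.

**Lemma 3.** *There are probability measures $\nu_0,\nu_1$ on $[0,1]$, with $\nu_0(\{0\})\ge2/3$ and $\nu_1([1/(4L^2),1])=1$, that have the following property. Let $\mathbb W$ be an $m\times m$ Wishart matrix with identity scale and $3L+2$ degrees of freedom, where $m\le L$. If $\|v\|\le1$ and $\lambda_i\sim\nu_i$ is independent of $\mathbb W$, then*
$$\mathrm{TV}(\mathbb W+\lambda_0vv^\top,\ \mathbb W+\lambda_1vv^\top)\le1/(L+1)!.$$

*Proof.* For a polynomial $P$ of degree at most $L$, Markov's polynomial inequality states that $\sup_{[0,1]}|P'|\le2L^2\sup_{[0,1]}|P|$. It follows that
$$|P(0)|\le2\sup_{[1/(4L^2),1]}|P|.$$
By Hahn–Banach, evaluation at zero on these polynomials is represented by a signed measure $\nu^+-\nu^-$ on $[1/(4L^2),1]$ of variation norm at most $2$. Its total mass is $1$, so the mass $|\nu^+|$ is at most $3/2$. Set
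$$\nu_1=\nu^+/|\nu^+|,\qquad\nu_0=(\delta_0+\nu^-)/|\nu^+|.$$
These measures have the required supports and masses, and their moments agree through order $L$.

By rotation invariance, assume that $v$ is a multiple of the first coordinate vector. The perturbation then changes only $\mathbb W_{11}$. The Schur complement at this entry is chi-square with $3L+3-m\ge2L+3$ degrees of freedom and is independent of the other entries (Muirhead, 1982, Theorem 3.2.10).

This chi-square variable $Z$ contains $L+1$ independent $\chi^2_2$ summands. The distributional derivative of the $\chi_2^2$ density has variation norm $1$. So, for measurable $|h|\le1$, the derivative of order $L+1$ of $t\mapsto\mathbb Eh(Z+t)$ is bounded by $1$. Taylor's theorem and the matching moments finish the proof. $\square$

**Proof of Theorem 2.** The term $n^{-\alpha/(2\alpha+1)}$ is the classical lower bound with a product design and no nuisance (Tsybakov, 2009). For the second term we construct two priors, labeled $+$ and $-$.

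*Step 1: the priors.* Let $g=\phi_{01}/\|\phi_{01}\|_\infty$. Let $[x]_1=\max\{-1,\min\{x,1\}\}$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Divide $[0,1]$ into equal bins $I_1,\dots,I_k$, and let $\psi_m(x)=\psi(kx-m+1)$.

Choose a multiple $B$ of $k$ in $[n,2n]$. We call the elements of $[B]$ cells. For a small constant $c_0>0$, put
$$\rho=c_0\sqrt{\frac{\log p}n},\qquad\tau=\frac1L\sqrt{\frac kB},\qquad\delta_*=\frac{\rho\tau\|\psi\|_2^2}{12L^3}.$$
Then $s\delta_*\asymp\Delta_n/L^4$. Under prior $\pm$, draw the parameters as follows.

1. Independently for each cell $a$, draw $\lambda_a^\pm\sim\nu_1$ and $\lambda_a^\mp\sim\nu_0$. Put $\omega_a=(2L\sqrt{\lambda_a^\pm})^{-1}\le1$.
2. Independently for each $j\in[p]$, draw a uniformly random map $m_j:[B]\to[k]$ with fibers of equal size. Also draw independent standard Gaussian vectors $u_{aj}=(u_{aj}^+,u_{aj}^-,u_{aj}^0)\in\mathbb R^2\times\mathbb R^{3L+2}$.
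3. Given these, draw independent signs $\sigma_{jm}$ with means $\big[\tau\sum_{a:m_j(a)=m}\omega_au_{aj}^\pm\big]_1$. Put $F_j=\rho\sum_m\sigma_{jm}\psi_m$.
4. Take $s$ disjoint groups of $\lfloor p/s\rfloor$ indices, and independently choose a uniform index $j_l$ from group $l$.

Given the parameters, generate each observation independently. Draw a uniform cell $a$, $X_0\sim\mu_0$, $W$ uniform on $[-2,2]$, and $\zeta\sim N(0,I_{3L+2})$, all independent. Define
$$U^\pm=W\pm g(X_0),\qquad z=\Big(\frac{\sqrt{\lambda_a^+}\,U^+}{3\sqrt L},\ \frac{\sqrt{\lambda_a^-}\,U^-}{3\sqrt L},\ \zeta\Big).$$
Given these variables, draw $X_1,\dots,X_p$ independently, with $X_j$ having density
$$\frac12+\frac k2\,1_{I_m}(x)\Big(1+\big[L^{-3/2}u_{aj}^\top z\big]_1\psi_m(x)\Big),\qquad m=m_j(a). \tag{5.4}$$
Finally, set
$$Y=\mp s\delta_*g(X_0)+\sum_{l=1}^sF_{j_l}(X_{j_l})+\epsilon. \tag{5.5}$$
We will show that the sum acts like $s\delta_*U^\pm$ plus noise. The signal is then $s\delta_*W$ under both priors.

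*Step 2: membership in the class.* Each $F_j$ is centered and periodic, and its $q$th derivative has $L_2$ norm at most $C_q\rho k^q$. Interpolating between integer orders shows that its Sobolev norm of order $\beta$ is at most $C\rho k^\beta\le1$ when $c_0$ is small. Also $s\delta_*\to0$. Thus Assumption A holds.

The law of $X_0$ is $\mu_0$. Since the fibers of $m_j$ have equal size, the other marginal densities are at most $3/2$. The densities (5.4) are at least $1/2$, which gives overlap at every $j\ge1$. Conditioning on $(a,X_0,W,\zeta)$ also gives
$$\operatorname{Var}\Big(\sum_{j=0}^pg_j(X_j)\Big)\ge\frac12\sum_{j=1}^p\|g_j\|_2^2. \tag{5.6}$$

With prior probability tending to one, $\lambda_a^\mp=0$ for at least half of the cells. In those cells, the controls depend on $(X_0,W)$ only through $U^\pm$. The law of $(X_0,U^\pm)$ dominates $\frac12\mu_0\otimes\mathrm{Unif}[-1,1]$. Hence overlap holds at $0$ with constant $1/4$, and the variance in (5.6) is also at least $\|g_0\|_2^2/4$. Averaging the two variance bounds with weights $1/3$ and $2/3$ gives B(ii) for all sets, with constant $1/6$.

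*Step 3: the active covariates are hidden.* Let $\mathcal L$ consist of all $\lambda_a^+,\lambda_a^-$ and the sample variables $(a_i,X_{i0},W_i,\zeta_i)_{i\le n}$. Condition on $\mathcal L$ and average over the other parameters. The pairs
$$\mathbf X_j=(X_{ij})_{i\le n},\qquad G_j=(F_j(X_{ij}))_{i\le n}$$
are i.i.d. over $j\in[p]$, and $\|G_j\|^2\le n\rho^2$.

Let $\mathcal C_l$ collect the pairs in group $l$. It is independent of the other groups and their selected indices. Therefore the chain rule for mutual information gives
$$I(\mathbf Y;\mathcal C_1,\dots,\mathcal C_s)\le\sum_lI(\mathbf Y;\mathcal C_l\mid\mathcal C_{-l},j_{-l})=\sum_lI(G_{j_l}+\boldsymbol\epsilon;\mathcal C_l).$$

Write $\varphi_G$ for the $N(G,I)$ density. Given $\mathcal C_l$, the density of $G_{j_l}+\boldsymbol\epsilon$ is an average of $\lfloor p/s\rfloor$ independent copies of $\varphi_G$. Bound relative entropy by chi-square divergence and apply Jensen's inequality to the reciprocal of $\mathbb E\varphi_G$. With $G'$ an independent copy of $G$,
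$$I(G_{j_l}+\boldsymbol\epsilon;\mathcal C_l)\le\frac1{\lfloor p/s\rfloor}\,\mathbb E\int\frac{\varphi_G^2}{\varphi_{G'}}=\frac{\mathbb Ee^{\|G-G'\|^2}}{\lfloor p/s\rfloor}\le\frac{2s}{p}\,p^{4c_0^2}.$$
The total information is at most $2p^{2\gamma-1+4c_0^2}$, which tends to zero for small $c_0$. By Pinsker's inequality, we may replace the vectors $G_{j_l}$ in (5.5) by conditionally independent copies that are also independent of the observed controls given $\mathcal L$. This costs $o(1)$ in total variation.

*Step 4: each copy acts as a shift.* With probability tending to one, no cell contains more than $L$ observations and $\max_i\|z_i\|^2\le CL$. The first event fails with probability at most $2n/(L+1)!$, and the second follows from a chi-square tail bound. Fix such an $\mathcal L$.

Let $G$ be one copy from Step 3. Let $G^0$ be constructed in the same way with independent uniform signs. We claim that
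$$\mathrm{TV}\big(G+\boldsymbol\epsilon,\ G^0+\delta_*\mathbf U^\pm+\boldsymbol\epsilon\big)\le\frac{Ck\log p}{n}. \tag{5.7}$$
Drop the index $j$. By convexity, it suffices to prove the claim for each fixed map $m(\cdot)$.

Let $V_i\in[0,1]$ be the relative position of the $i$th covariate value within its bin, reflected if that bin has negative sign. Then $G_i=\rho\psi(V_i)$. Put $\tilde u_a=\sigma_{m(a)}u_a$. Given $u$ and $\sigma$, the $V_i$ are independent with densities
$$1+\tfrac12\big[L^{-3/2}\tilde u_{a_i}^\top z_i\big]_1\psi(v).$$

Write $\mathbb E_0$ for expectation under uniform signs. Under that law, the $\tilde u_a$ are independent standard Gaussian vectors, and the cell subvectors $G_a$ are independent and centered. Because clipping is odd, the actual law of $\tilde u$ has relative density
$$\prod_{m=1}^k\Big(1+\Big[\tau\sum_{a:m(a)=m}\omega_a\tilde u_a^\pm\Big]_1\Big). \tag{5.8}$$
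The factors are independent, and each clipped Gaussian has variance at most $L^{-2}$. Removing the clipping changes (5.8) by at most $Cke^{-L^2/2}$ in $L_1$. Up to this error, the likelihood ratio of $y=G+\boldsymbol\epsilon$ relative to $G^0+\boldsymbol\epsilon$ is
$$\prod_m\Big(1+\sum_{a:m(a)=m}h_a\Big),\qquad h_a=\tau\omega_a\mathbb E_0[\tilde u_a^\pm\mid y_a]. \tag{5.9}$$

Define $\bar G_a=\tau\omega_a\mathbb E_0[\tilde u_a^\pm G_a]$. The relevant coordinate of $z_i$ satisfies $\omega_{a_i}z_i^\pm=U_i^\pm/(6L^{3/2})$. Gaussian integration by parts therefore gives
$$\bar G_i=\delta_*U_i^\pm\,\mathbb P_0\big(|\tilde u_{a_i}^\top z_i|\le L^{3/2}\big)=\delta_*U_i^\pm+O(e^{-cL^2}). \tag{5.10}$$
Let $p_a$ be the density of $G^0_a+\boldsymbol\epsilon_a$. The likelihood ratio of $G^0+\bar G+\boldsymbol\epsilon$ relative to $G^0+\boldsymbol\epsilon$ is
$$\prod_a(1+h_a'),\qquad1+h_a'=p_a(y_a-\bar G_a)/p_a(y_a). \tag{5.11}$$

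We next compare $h_a$ and $h_a'$. Put $r=\rho\sqrt L\le1$, so that $\|G_a\|\le r$ and $\|\bar G_a\|\le\tau r$. For fixed $y_a$, let $\mathcal E=\exp(G_a^\top y_a-\|G_a\|^2/2)$. With $\varphi$ the standard Gaussian density,
$$\frac{p_a}{\varphi}=\mathbb E_0\mathcal E,\qquad h_a=\frac{\tau\omega_a\mathbb E_0[\tilde u_a^\pm\mathcal E]}{\mathbb E_0\mathcal E},\qquad1+h_a'=e^{\bar G_a^\top y_a-\|\bar G_a\|^2/2}\,\frac{\mathbb E_0[\mathcal Ee^{-G_a^\top\bar G_a}]}{\mathbb E_0\mathcal E}.$$

Uniformly in $G_a$, we have $\mathcal E=1+G_a^\top y_a+O(r^2)$ in $L_8(\varphi)$. Thus $\mathbb E_0\mathcal E=1+O(r^2)$ in that norm, while Jensen's inequality gives $\mathbb E_0\mathcal E\ge e^{-r^2/2}$. The last ratio in the display lies between $e^{-\tau r^2}$ and $e^{\tau r^2}$. Hence both $h_a$ and $h_a'$ equal $\bar G_a^\top y_a+O(\tau r^2)$ in $L_4(\varphi)$. By Cauchy–Schwarz, in $L_2(p_a)$,
$$\|h_a\|+\|h_a'\|\le C\tau r,\qquad\|h_a-h_a'\|\le C\tau r^2.$$

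Under the reference law, the pairs $(h_a,h_a')$ are independent and centered, and at most $n$ are nonzero. In either expansion, products indexed by distinct sets of cells are orthogonal. So the terms of degree at least two in (5.9) or (5.11) have total squared norm at most $e^x-1-x$, where $x=Cn\tau^2r^2\le1$. The linear terms differ by at most $C\sqrt n\,\tau r^2$ in $L_2$. The $L_1$ distance between (5.9) and (5.11) is consequently at most
$$C\big(n\tau^2r^2+\sqrt n\,\tau r^2\big)\le Ck\log p/n.$$
The clipping error and the error in (5.10) are smaller than every power of $n$. This proves (5.7).

*Step 5: comparison of the priors.* Apply (5.7) to the $s$ copies one at a time. The total cost is $Csk\log p/n=o(1)$. Under either prior, the data are therefore within $o(1)$ in total variation of an experiment in which
$$\mathbf Y=s\delta_*\mathbf W+\sum_{l=1}^sG_l^0+\boldsymbol\epsilon,$$
with the $G_l^0$ independent of each other and of the observed controls given $\mathcal L$.

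Let $\mathbb K_a=(z_i^\top z_{i'})_{a_i=a_{i'}=a}$. The vectors $u_{aj}$ are standard Gaussian under both priors. Hence the conditional laws of the controls and of the $G_l^0$ depend on $\mathcal L$ only through $(a_i)$ and $(\mathbb K_a)$. Both experiments thus apply the same Markov kernel to
$$(a_i,X_{i0},W_i)_{i\le n},\qquad(\mathbb K_a)_{a\le B}.$$
The first collection has the same law under both priors. Given it, the Gram matrices are independent, with
$$\mathbb K_a=\mathbb W_a+\lambda_a^+v_a^+v_a^{+\top}+\lambda_a^-v_a^-v_a^{-\top},\qquad v_a^\pm=\frac{(U_i^\pm)_{a_i=a}}{3\sqrt L},$$
where $\mathbb W_a$ is Wishart as in Lemma 3. If the cell contains at most $L$ observations, then $\|v_a^\pm\|\le1$. Two applications of Lemma 3 per occupied cell bound the total variation by $2n/(L+1)!+o(1)=o(1)$.

The two prior mixtures are therefore asymptotically indistinguishable. Conditioning the priors on the event in Step 2 changes them by $o(1)$. Their targets $\mp s\delta_*g$ are at distance $2s\delta_*\|g\|_2$, so Le Cam's two-point argument gives $\mathcal R_n\ge cs\delta_*\ge c\Delta_n/L^4$. $\square$

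**Proof of Corollary 1.** Under the stated conditions, $0<a^*<\min\{1/2,\,1-1/(2\beta)\}$. For $a<a^*$, Theorem 1 and the classical oracle lower bound give the claim. For $a>a^*$, apply Theorem 2 with a sparsity exponent in $(a^*,a]$ close enough to $a^*$. Its designs satisfy B(ii) for all sets, so its laws also belong to the class with sparsity $\lfloor n^a\rfloor$. $\square$

## 6 Conclusions

The cost of unknown additive controls is smaller than their squared estimation error. Under the scaling conditions of Theorems 1 and 2, it is $\Delta_n$ up to powers of $\log n$. This determines the sparsity exponent for root-$n$ inference for every $\beta>1/2$, and the exponent for oracle estimation of a nonparametric component for $\beta\ge1$.

The logarithmic gap remains, as does the rate for sparsities beyond those of Theorem 2. Polynomial running time is proved only for a linear coefficient below the root-$n$ threshold. The lower bound also uses dependent controls and overlap in the sense of Assumption C, so smaller classes of designs may admit faster rates.

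## Appendix

### Appendix A. Concentration inequalities

We use three published results for i.i.d. observations.

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). Let $Z_i$ be centered $d\times d'$ matrices with $\|Z_i\|\le M$ and $\max\{\|\mathbb EZ_iZ_i^\top\|,\|\mathbb EZ_i^\top Z_i\|\}\le v$. Put $x'=x+\log(d+d')$. With probability at least $1-e^{-x}$,
$$\Big\|\frac1n\sum_iZ_i\Big\|\le C\big(\sqrt{vx'/n}+Mx'/n\big).$$
The bound with $x=0$ holds for the expectation.

**Talagrand's inequality** (Bousquet, 2002). For a separable class of centered functions bounded by $M$ and with variances at most $v$, let $Z=\sup_h|n^{-1}\sum_ih(X_i)|$. With probability at least $1-e^{-x}$,
$$Z\le C\big(\mathbb EZ+\sqrt{vx/n}+Mx/n\big).$$

**Smooth-loss bound** (Srebro, Sridharan and Tewari, 2010, Theorem 1, for the squared loss). Let a class be bounded by $M$ and have worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-e^{-x}$, every $h$ in the class satisfies
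$$\mathbb Eh(X)^2\le\frac2n\sum_ih(X_i)^2+C\big(\mathfrak R_n^2\log^3n+M^2x/n\big).$$

### Appendix B. Proof of Lemma 1

Let $w(\cdot)=d(\mu_j\otimes Q)/dP_X\in[0,1/\kappa]$. It suffices to bound $\mathcal Q_j$ at the feasible point $w_i=w(X_i)$. For a fixed $l$, put
$$a_i=w(X_i)(\phi_{jm}(X_{ij}))_{m\le d_j},\qquad b_i=H^{-1/2}(\phi_{lm}(X_{il}))_m.$$
By (2.1), $d_j\le k$ and B(i),
$$\|a_i\|^2,\|b_i\|^2\le Ck,\qquad\mathbb Ea_ia_i^\top\preceq CI,\qquad\mathbb Eb_ib_i^\top\preceq CI.$$
The definition of $w$ gives $\mathbb Ea_i=0$ and $\mathbb Ea_ib_i^\top=1\{j=l\}\Pi_jH^{-1/2}$.

Let $Z_l=\|n^{-1}\sum_i(a_ib_i^\top-\mathbb Ea_ib_i^\top)\|$. Matrix Bernstein with $v,M\le Ck$ gives $\mathbb EZ_l\le C\eta$. It also gives $Z_j\le C\eta$ with probability at least $1-n^{-K'}$.

For $l\ne j$ and unit vectors $u,v$, independence under $\mu_j\otimes Q$ yields
$$\mathbb E(u^\top a_i)^2(v^\top b_i)^2\le\kappa^{-1}\mathbb E_Q(v^\top b_i)^2\le\kappa^{-3}.$$
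Apply Talagrand's inequality with $x=(K'+1)\log p$. Since $\log p\le k$ and $k\log^2p\le n$, a union bound gives $\max_{l\ne j}Z_l\le C\eta$ with probability at least $1-n^{-K'}$.

Centering the columns subtracts $\bar a\bar b^\top$. Further applications of matrix Bernstein give, with the required probability,
$$\|\bar a\|\le C\eta,\qquad\max_l\|\bar b\|\le C+C\sqrt{k\log p/n}\le C,\qquad\Big\|\frac1n\sum_ia_ia_i^\top\Big\|\le C.$$
These bounds control both terms in $\mathcal Q_j$. $\square$

### Appendix C. Proof of Lemma 2

Consider linear combinations of the constant and the retained basis functions, with coefficient $\ell_1$ norm at most one. This class is uniformly bounded and has $\mathfrak R_n\le C\sqrt{\log p/n}$.

Let $g=\sum_{j,m}v_{jm}\phi_{jm}$, whose sample mean satisfies $|\bar g|\le C\|v\|_1$. Apply the smooth-loss bound with $x=\log n$, and use homogeneity for $g-\bar g$. Together with B(ii), this gives, simultaneously for all admissible $v$,
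$$\kappa\|v\|^2\le\operatorname{Var}g(X)\le2\|\Phi v\|_n^2+C\|v\|_1^2\,\frac{\log p\,\log^3n}{n}.$$
By (2.1), $\|v\|_1^2\le Csk\,v^\top Hv$. Assumption D bounds the last term by $Cv^\top Hv/\log p$. Add $2v^\top Dv$ to both sides and absorb that term on the left. $\square$
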